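# A Short Proof of Sub-Weibull Concentrations

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tail bounds with explicit constants turn concentration of measure into finite-sample guarantees. Zhang and Wei (2022) gave such a bound for weighted sums of independent sub-Weibull random variables, in the generalized Bernstein–Orlicz norm, by way of Latała's moment theorem. We prove their theorem, with its stated constants and for every index $\theta>0$, from one elementary inequality and Markov's inequality. The small summands and the $\theta$-th powers of the large summands are placed in the same exponent. The argument treats heavy and light tails alike and yields smaller constants.

## 1 Introduction

Non-asymptotic statistics often requires a computable bound of the form

$$
\mathrm P\Big(\Big|\sum_{i=1}^n w_iX_i\Big|\ge s\Big)\le\delta
$$

for independent centered random variables (r.v.s) $X_i$. If the $X_i$ have moment generating functions (MGFs), Chernoff's method supplies one. Powers and products of light-tailed data, however, have tails like $e^{-x^\theta}$, and for $\theta<1$ the MGF need not exist.

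For such sub-Weibull r.v.s, the correct orders go back to the moment estimates of Gluskin and Kwapień (1995) and Hitczenko, Montgomery-Smith and Oleszkiewicz (1997). Kuchibhotla and Chakrabortty (2022) derived explicit constants from the moment theorem of Latała (1997), and Zhang and Wei (2022, Theorem 1) sharpened them. The latter proof symmetrizes, applies the Khinchin–Kahane inequality and passes to Weibull r.v.s. It then uses Latała's theorem with his separate estimates for log-convex and log-concave tails, and converts the moments back into tails. The extension by Bong and Kuchibhotla (2023) also rests on Latała's theorem.

This note reaches the theorem of Zhang and Wei without any of these steps. Its contributions are as follows.

- (i) Proposition 1 is a tail bound with a half-page proof that covers all $\theta>0$ at once. Its only probabilistic tools are independence and Markov's inequality.
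- (ii) All three parts of the theorem, restated as Theorem 1, follow by comparing constants and evaluating one integral.
- (iii) The constants of Proposition 1 have a closed form and give much shorter confidence intervals (Section 3).

The proofs are in the Appendix and rely on none of the cited results.

## 2 Concentrations for Sub-Weibull Summation

We first recall the two norms involved, and then state the results.

### 2.1 Sub-Weibull norm and GBO norm

**Definition 1** (Sub-Weibull norm). For $\theta>0$, let
$$\|X\|_{\psi_\theta}:=\inf\{c>0:\mathrm E\exp(|X/c|^\theta)\le2\}.$$

If $0<\|X\|_{\psi_\theta}<\infty$, monotone convergence shows that $\xi=X/\|X\|_{\psi_\theta}$ satisfies $\mathrm Ee^{|\xi|^\theta}\le2$. If the norm is zero, then $X=0$ almost surely.

**Definition 2** (GBO norm; Kuchibhotla and Chakrabortty, 2022). For $L\ge0$, let $\Psi_{\theta,L}$ be the increasing function on $[0,\infty)$ with inverse
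$$\Psi_{\theta,L}^{-1}(u)=\sqrt{\log(1+u)}+L\,(\log(1+u))^{1/\theta}.$$
The generalized Bernstein–Orlicz (GBO) norm is
$$\|X\|_{\Psi_{\theta,L}}:=\inf\{\eta>0:\mathrm E\Psi_{\theta,L}(|X|/\eta)\le1\}.$$

Throughout, $\beta=\infty$ if $\theta\le1$, and $\beta=\theta/(\theta-1)$ if $\theta>1$. For $b,x\in\mathbb R^n$ and any set $I$ of indices,

$$
\sum_{i\in I}|b_ix_i|\le\|b\|_\beta\Big(\sum_{i\in I}|x_i|^\theta\Big)^{1/\theta}. \tag{1}
$$

This is Hölder's inequality when $\theta>1$. When $\theta\le1$, it follows from the subadditivity of $y\mapsto y^\theta$.

### 2.2 Main results: one exponent for small and large summands

The following inequality replaces the usual bound on the MGF.

**Lemma 1.** *For $u\in\mathbb R$ and $z\ge0$, put $h(u,z)=u$ if $|u|\le1$, and $h(u,z)=z$ if $|u|>1$. Then, for every $q\in[1,2]$,*
$$e^{h(u,z)}\le1+u+|u|^qe^z.$$

The linear term on the right is not truncated, so it vanishes in expectation when $u$ is a centered r.v. This leads to the basic estimate.

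**Proposition 1.** *Let $\theta>0$ and $K:=(5+2/\theta)^{1/\theta}$. Let $\xi_1,\dots,\xi_n$ be independent, with $\mathrm E\xi_i=0$ and $\mathrm Ee^{|\xi_i|^\theta}\le2$. For all nonzero $b\in\mathbb R^n$, $q\in[1,2]$ and $t>0$,*

$$
\mathrm P\Big(\Big|\sum_{i=1}^nb_i\xi_i\Big|\ge5e^{-1/\theta}K\|b\|_q\,t^{1-1/q}+K\|b\|_\beta\,t^{1/\theta}\Big)\le2e^{-3t}. \tag{2}
$$

The main case is $q=2$. Another value is needed only for the last sentence of Theorem 1.

We now record the constants of Zhang and Wei. Let $\gamma\approx1.78$ be the smallest $k>1$ such that
$$e^{2/k^2}-1+\frac{e^{2(1-k^2)/k^2}}{k^2-1}\le1.$$
This inequality holds at $k=2$, and it forces $k^2\ge2/\log2>e$. Hence $\sqrt e<\gamma\le2$, which is all we use about $\gamma$.

For $\theta\le1$, put $G_\theta(p):=3^{\frac{2-\theta}{3\theta}}p^{-1/\theta}\Gamma^{1/p}(p/\theta+1)$ and

$$
C(\theta):=2\Big[(\log2)^{1/\theta}+e^3\Big(\Gamma^{1/2}\big(\tfrac2\theta+1\big)+\sup_{p\ge2}G_\theta(p)\Big)\Big],\qquad
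A(\theta):=\frac{e^3\inf_{p\ge2}G_\theta(p)}{C(\theta)}.
$$

For $\theta>1$, put

$$
C(\theta):=2\big[4e+(\log2)^{1/\theta}\big],\qquad
B(\theta):=\frac{4e\,\theta^{-1/\theta}(1-\theta^{-1})^{1/\beta}}{C(\theta)}.
$$

Finally, let

$$
L_n(\theta,b):=\gamma^{2/\theta}\,\frac{\|b\|_\beta}{\|b\|_2}\times
\begin{cases}A(\theta),&\theta\le1,\\ B(\theta),&\theta>1,\end{cases}
$$

and define $D(\theta)$, which does not depend on $b$, by

$$
C(\theta)\|b\|_2L_n(\theta,b)=D(\theta)\|b\|_\beta. \tag{3}
$$

**Lemma 2** (Comparison of constants). *For all $\theta>0$, we have $C(\theta)\ge2e^{-1/\theta}K$ and $D(\theta)\ge K$. For $\theta>1$, we also have $C(\theta)\ge8e$ and $D(\theta)\ge2e$.*

**Theorem 1** (Zhang and Wei, 2022, Theorem 1). *Let $\theta>0$ and $w\in\mathbb R^n$, and let $X_1,\dots,X_n$ be independent centered r.v.s with finite $\psi_\theta$-norms. Put $S=\sum_iw_iX_i$ and $b=(w_i\|X_i\|_{\psi_\theta})_{i\le n}$. Assume $b\ne0$, so that $L=L_n(\theta,b)$ is defined.*

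*(a) The GBO norm of the sum satisfies*
$$\|S\|_{\Psi_{\theta,L}}\le\gamma eC(\theta)\|b\|_2.$$

*(b) For all $t\ge0$,*
$$\mathrm P\big(|S|\ge2eC(\theta)\|b\|_2\{\sqrt t+Lt^{1/\theta}\}\big)\le2e^{-t}.$$

*(c) With $U:=4eC(\theta)\|b\|_2$, for all $s\ge0$,*
$$\mathrm P(|S|\ge s)\le2\exp\Big\{-\min\Big(\frac{s^2}{U^2},\frac{s^\theta}{(UL)^\theta}\Big)\Big\}.$$
*For $\theta<2$, the right side is $2e^{-s^2/U^2}$ when $s\le UL^{\theta/(\theta-2)}$, and $2e^{-s^\theta/(UL)^\theta}$ otherwise. For $\theta>2$, each of these two expressions bounds $\mathrm P(|S|\ge s)$ for every $s\ge0$.*

**Remark 1.** For $\theta>2$, Zhang and Wei state the Weibull bound below $s=UL^{\theta/(2-\theta)}$ and the Gaussian bound above it. The two exponents actually cross at $s=UL^{\theta/(\theta-2)}$. The last sentence of (c) gives their tail bounds with either threshold. That both bounds hold for all $s$ when $\theta>2$ was shown, with unspecified constants, by Shen and Lv (2026, Theorem 1).

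**Remark 2.** The closest earlier arguments each cover part of the range of $\theta$.

For $\theta\ge1$, one can estimate the MGF, as Shen and Lv (2026) do. For heavy tails, the classical method truncates, applies Chernoff's bound, and adds the probability that some summand exceeds the truncation level; see Nagaev (1979) and Bakhshizadeh, Maleki and de la Peña (2020). In particular, for $\theta<1$, Fan (2015) gives a two-regime martingale bound in terms of weighted moments such as $\mathrm E[\xi^2e^{|\xi|^\theta}]$. After rescaling, it has the shape of (c).

We use the same kind of weighted moment, but the large summands stay in the exponent and any number of them may occur. As a result, there is no union bound over the summands, no recentering, and no division into small and large deviations. Heavy and light tails differ only through (1).

**Remark 3.** Two further ideas have earlier sources. Dominating the exponential of a modified summand by $1+u$ plus a remainder is the device of Catoni (2012), used with a remainder of order $|u|^q$ by Chen, Jin, Li and Xu (2021). Splitting a deviation into a Gaussian part and an $\ell_\theta$ part is familiar from two-level concentration (Talagrand, 1994).

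## 3 A Statistical Application

Taking $\xi_i=(X_i-\mu)/v$, $b_i=v/n$ and $q=2$ in Proposition 1 gives a confidence interval for a mean.

**Corollary 1.** *Let $X_1,\dots,X_n$ be independent with mean $\mu$ and $\|X_i-\mu\|_{\psi_\theta}\le v$, where $v>0$. For $\delta\in(0,1)$, put $t=\frac13\log(2/\delta)$. With probability at least $1-\delta$,*
$$|\overline X-\mu|\le vK\Big(5e^{-1/\theta}\sqrt{\frac tn}+\frac{t^{1/\theta}}{n^{\min(1,1/\theta)}}\Big).$$

Zhang and Wei illustrate their theorem with $n=10$, $\theta=1/2$, $v=1$ and $\delta=0.05$. Here $K=81$, and Corollary 1 gives a half-width below $32$. The half-width from Theorem 1(b) exceeds $3000$.

## 4 Conclusions

Chernoff's method applies to sub-Weibull sums of every index once each large summand enters the exponent through its $\theta$-th power. This gives the theorem of Zhang and Wei in full, with no moment inequality for sums. The numbers in (2) were chosen to keep the proof short, and we do not claim that they are optimal.

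## 5 Appendix

### 5.1 Proof of Lemma 1

If $|u|\le1$, then $e^u\le1+u+(e-2)u^2\le1+u+|u|^qe^z$.

If $|u|>1$, then $1+u+|u|^qe^z\ge1+|u|(e^z-1)\ge e^z$. ∎

### 5.2 Proof of Proposition 1

Set

$$
a=\frac{5\theta}{2+5\theta},\qquad M=e^{-1/\theta}K,\qquad\lambda=\frac{t^{1/q}}{M\|b\|_q},
$$

so that $\frac5a=\frac2{\theta(1-a)}=K^\theta$. Since $q\le2$,

$$
\max_{x\ge0}x^{q/\theta}e^{-(1-a)x}=\Big(\frac q{e\theta(1-a)}\Big)^{q/\theta}\le M^q.
$$

Taking $x=|\xi_i|^\theta$ gives

$$
\mathrm E\big[|\xi_i|^qe^{a|\xi_i|^\theta}\big]\le M^q\,\mathrm Ee^{|\xi_i|^\theta}\le2M^q. \tag{4}
$$

Let $I=\{i:\lambda|b_i\xi_i|>1\}$ be the random set of large summands, and define

$$
T_\pm:=\sum_{i=1}^nh\big(\pm\lambda b_i\xi_i,\;a|\xi_i|^\theta\big)
=\pm\lambda\sum_{i\notin I}b_i\xi_i+a\sum_{i\in I}|\xi_i|^\theta.
$$

The $i$-th term of the first sum depends on $\xi_i$ alone. By independence, Lemma 1, $\mathrm E\xi_i=0$ and (4),

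$$
\mathrm Ee^{T_\pm}\le\prod_{i=1}^n\big(1+2\lambda^qM^q|b_i|^q\big)\le\exp\big(2\lambda^qM^q\|b\|_q^q\big)=e^{2t}.
$$

Markov's inequality gives $\mathrm P(T_\pm\ge5t)\le e^{-3t}$ for each sign. So, with probability at least $1-2e^{-3t}$,

$$
\lambda\Big|\sum_{i\notin I}b_i\xi_i\Big|+a\sum_{i\in I}|\xi_i|^\theta=\max(T_+,T_-)<5t.
$$

Both terms on the left are nonnegative, so on this event each is less than $5t$. By (1),

$$
\Big|\sum_{i=1}^nb_i\xi_i\Big|<\frac{5t}\lambda+\|b\|_\beta\Big(\frac{5t}a\Big)^{1/\theta}
=5M\|b\|_q\,t^{1-1/q}+K\|b\|_\beta\,t^{1/\theta}.\qquad∎
$$

### 5.3 Proof of Lemma 2

*Case $\theta\le1$.* We have
$$K=(2/\theta)^{1/\theta}(1+5\theta/2)^{1/\theta}\le e^{5/2}(2/\theta)^{1/\theta}.$$
Also, $\Gamma(x+1)\ge\int_x^\infty x^xe^{-y}\,dy=(x/e)^x$ for $x>0$. Hence

$$
C(\theta)\ge2e^3\Big(\frac2{e\theta}\Big)^{1/\theta}\ge2e^{-1/\theta}K,
\qquad
G_\theta(p)\ge3^{-1/3}\Big(\frac{3^{2/3}}{e\theta}\Big)^{1/\theta}\quad(p\ge2).
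$$

Since $\gamma^2>e$, $3^{2/3}>2$ and $3^{1/3}<e^{1/2}$, it follows that

$$
D(\theta)=\gamma^{2/\theta}e^3\inf_{p\ge2}G_\theta(p)\ge e^{5/2}(2/\theta)^{1/\theta}\ge K.
$$

*Case $\theta>1$.* Here $K\le7^{1/\theta}\le7$, so $C(\theta)\ge8e\ge2K$. The inequality $x^x(1-x)^{1-x}\ge1/2$ at $x=1/\theta$ gives

$$
D(\theta)=4e\,\gamma^{2/\theta}\theta^{-1/\theta}(1-\theta^{-1})^{1/\beta}\ge2e\cdot e^{1/\theta}.
$$

The right side is at least $2e$, and it is also at least $(2e^2)^{1/\theta}\ge K$. ∎

### 5.4 Proof of Theorem 1

Discard the indices with $b_i=0$ and put $\xi_i=X_i/\|X_i\|_{\psi_\theta}$. Then $S=\sum_ib_i\xi_i$, and Proposition 1 applies.

Let $\eta=\gamma eC(\theta)\|b\|_2$. Since $2\gamma e>5$, Lemma 2 and (3) give
$$\eta\ge5e^{-1/\theta}K\|b\|_2,\qquad\eta L\ge K\|b\|_\beta.$$
Thus (2) with $q=2$ yields

$$
\mathrm P\big(|S|\ge\eta\{\sqrt t+Lt^{1/\theta}\}\big)\le2e^{-3t},\qquad t\ge0, \tag{5}
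$$

the case $t=0$ being trivial.

**(a)** Substituting $u=e^t-1$ and using (5), we get

$$
\mathrm E\Psi_{\theta,L}(|S|/\eta)=\int_0^\infty\mathrm P\big(|S|\ge\eta\Psi_{\theta,L}^{-1}(u)\big)\,du\le\int_0^\infty2e^{-3t}e^t\,dt=1.
$$

**(b)** This follows from (5), because $\gamma\le2$.

**(c)** Apply (b) with $t=\min\{s^2/U^2,\;s^\theta/(UL)^\theta\}$. For this $t$ we have $\frac U2(\sqrt t+Lt^{1/\theta})\le s$, which proves the displayed bound. For $\theta<2$, the first entry attains the minimum exactly when $s\le UL^{\theta/(\theta-2)}$.

It remains to prove the last sentence. For $\theta\ge2$ we have $\beta\in(1,2]$ and $6K\le6\sqrt6<15$. So (2) with $q=\beta$ gives

$$
\mathrm P\big(|S|\ge15\|b\|_\beta\,t^{1/\theta}\big)\le2e^{-3t}. \tag{6}
$$

Moreover, $x^2\le1+|x|^\theta$, so Jensen's inequality gives $\mathrm Ee^{(\xi_i/2)^2}\le(2e)^{1/4}<2$. We may therefore apply (6) with index $2$ to the r.v.s $\xi_i/2$ and the weights $2b_i$:

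$$
\mathrm P\big(|S|\ge30\|b\|_2\sqrt t\big)\le2e^{-3t}. \tag{7}
$$

By Lemma 2 and (3),
$$UL\ge8e^2\|b\|_\beta>15\|b\|_\beta,\qquad U\ge32e^2\|b\|_2>30\|b\|_2.$$
Taking $t=s^\theta/(UL)^\theta$ in (6) and $t=s^2/U^2$ in (7) gives the two bounds. ∎
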